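# Sparsity Analysis of Support Vector Regression: Sharp Bounds on the Number of Support Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many support vectors the hard-margin ε-SVR uses on exact data. Take any kernel, any point set, and a target drawn from the Gaussian process of the kernel. Up to absolute constants in the count and in ε, the number of support vectors equals the least dimension of a linear space that approximates the target to accuracy ε. For Sobolev kernels we treat Gaussian targets of any smoothness, and show that sparsity can be lost when the target is too smooth. A small random perturbation of the data restores the optimal sparse approximation order for every function in the native space, for both the ε- and the ν-SVR.

**Keywords:** support vector, sparse approximation, average Kolmogorov width, Gaussian process, sampling inequality, Sobolev space

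## 1. Introduction

Support vector regression (SVR) was designed by Vapnik (1995) to be both accurate and sparse, and Girosi (1998) related it to sparse approximation. Rieger and Zwicknagl (2009) used sampling inequalities to show that, in Sobolev spaces, it has the approximation orders of kernel interpolation. They name simpler solutions as an advantage over interpolation, but their estimates do not bound the number of support vectors.

The available theory does not close this gap. Steinwart and Christmann (2008) describe the asymptotic *fraction* of support vectors among $N$ random samples, which for exact data can give at best $o(N)$. Hsu et al. (2021) study high-dimensional classification, where all points may be support vectors. The risk bounds of Campi and Garatti (2023) use the size of the solution as observed after training. We know of no earlier bound for general kernels that depends on the accuracy $\varepsilon$ and not on $N$.

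We prove such bounds and show that they are sharp. Our main result, Theorem 6, holds for every kernel and every point set, with a target drawn from the Gaussian process of the kernel. If $n(\varepsilon)$ is the least dimension of a linear space approximating the data with mean uniform error $\varepsilon$, then

$$\tfrac18\big(n(2\varepsilon)-1\big)\ \le\ \mathbb E\,\#\{\text{support vectors}\}\ \le\ 144\,n(\varepsilon/20).$$

The count is also within a logarithmic factor of the median length of the sparsest kernel expansion of accuracy $\varepsilon/20$. No incoherence or conditioning assumption is made.

For a kernel with native space $W_2^\tau$ in $d$ variables, quasi-uniform points, small $\varepsilon$ and a Gaussian target of smoothness $\beta$, we find the following counts.

| Smoothness of the target | Number of support vectors |
|---|---|
| $\beta<\min\{\tau,2\tau-d\}$ | mean of exact order $\min\{N,\varepsilon^{-d/\beta}\}$ |
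| $\beta<2\tau-d$ | mean bounded independently of $N$ |
| $2\tau-d\le\beta<2\tau$ | mean at most $N^{(\beta+d-2\tau)/d+o(1)}$ |
| $\beta>2\tau$ (Matérn kernel, integer $\tau$) | at least a fixed fraction of $N$ |

The last line comes from a deterministic theorem, so SVR is not sparse in the worst case. This failure is unstable. After a random perturbation of size $\varepsilon/4$, chosen independently of the data values, each target in the unit ball of $W_2^\tau$ has $O(\varepsilon^{-d/\tau})$ support vectors with high probability.

Sections 2 and 3 collect background and express SVR through projections onto polytopes. Section 4 contains the basic counting inequality. We apply it to arbitrary kernels in Section 5 and to Sobolev kernels in Section 6. Sections 7 and 8 treat smooth and perturbed data.

## 2. Kernels, Sobolev Spaces and Gaussian Vectors

Let $K$ be a strictly positive definite kernel on a set $\Omega$, with native space $\mathcal N_K(\Omega)$. Let $X=\{x_1,\dots,x_N\}\subset\Omega$ have Gram matrix $\mathbf K$. We identify $s=\sum_j w_jK(x_j,\cdot)$ with its vector of values $\mathbf Kw$. These functions form the Hilbert space

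$$H=\mathbb R^N,\qquad \langle a,b\rangle=a^T\mathbf K^{-1}b .$$

The norm $\|a\|$ is the least native norm of a function with values $a$ on $X$. Orthogonality, Lipschitz constants and the metric projection $\Pi_A$ onto a closed convex set $A$ always refer to $H$. For $s=\mathbf Kw$ put

$$\|s\|_*=\sum_j|w_j|,\qquad \operatorname{sv}(s)=\#\{j:w_j\ne0\}.$$

The norm $\|\cdot\|_*$ is dual to the maximum norm $\|\cdot\|_\infty$ on $X$. The unit balls of $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ are denoted by $B$, $L$ and $Q$.

Let $G\sim N(0,\mathbf K)$ be the Gaussian process of $K$, sampled on $X$. It is a standard Gaussian vector in $H$. Write $\omega(A)=\mathbb E\sup_{a\in A}\langle G,a\rangle$. We need five known facts. For the first two, see Ledoux and Talagrand (1991).

- **(G1)** If $\varphi$ is 1-Lipschitz, each of the events $\pm(\varphi(G)-\mathbb E\varphi(G))\ge v$ has probability at most $e^{-v^2/2}$.
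- **(G2)** A finite set $A\subset B$ has $\omega(A)\le\sqrt{2\log|A|}$.
- **(G3)** A closed subset $A$ of the unit sphere with $\omega(A)<n/\sqrt{n+1}$ is missed by some subspace of codimension at most $n$ (Gordon, 1988).
- **(G4)** If $Z,Z'$ are centred Gaussian with $\operatorname{Cov}Z\preceq\operatorname{Cov}Z'$, then $\mathbb E\varphi(Z)\le\mathbb E\varphi(Z')$ for convex $\varphi\geq0$, by Jensen's inequality.
- **(G5)** If $y$ is centred Gaussian with invertible covariance operator $\Lambda$ on $H$, and $F:H\to H$ is Lipschitz, then $\mathbb E\operatorname{tr}DF(y)=\mathbb E\langle\Lambda^{-1}y,F(y)\rangle$ (Stein, 1981).

A continuous, integrable, translation invariant kernel on $\mathbb R^d$ has *order* $\tau>d/2$ if its Fourier transform is comparable to $(1+|\cdot|^2)^{-\tau}$. For such kernels, $\Omega$ is always a bounded Lipschitz domain. Then $\mathcal N_K(\Omega)=W_2^\tau(\Omega)$ with equivalent norms (Wendland, 2005).

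We write $h$ for the fill distance of $X$ in $\Omega$. A family of sets $X$ is *quasi-uniform* if $h$ and the separation distance are both of order $N^{-1/d}$. Constants in $\lesssim$ and $\asymp$ may depend on the kernels, the domain and the smoothness parameters, but not on $X$ or $\varepsilon$.

The following sampling inequality is due to Wendland and Rieger (2005). For the full range of $\tau$, see Arcangéli et al. (2007).

**Theorem 1** *Let $\tau>d/2$ and $1\le q\le\infty$. For all sufficiently small $h$ and all $u\in W_2^\tau(\Omega)$,*

$$\|u\|_{L_q(\Omega)}\lesssim h^{\tau-d(1/2-1/q)_+}\|u\|_{W_2^\tau(\Omega)}+\max_X|u| .$$

## 3. Support Vector Regression as a Projection

Put $|r|_\varepsilon=(|r|-\varepsilon)_+$. As in Rieger and Zwicknagl (2009), the ε-SVR with data $y\in\mathbb R^N$ minimizes

$$\frac1N\sum_{j=1}^N|s(x_j)-y_j|_\varepsilon+\frac1{2C}\|s\|^2_{\mathcal N_K(\Omega)} . \tag{1}$$

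The ν-SVR of Schölkopf et al. (2000) adds $\nu\varepsilon$ and also minimizes over $\varepsilon\ge0$. By the representer theorem, both solutions lie in $H$.

The *hard-margin* ε-SVR, corresponding to $C=\infty$, minimizes $\|s\|$ subject to $\|s-y\|_\infty\le\varepsilon$. For $\varepsilon>0$ its solution and the norm of that solution are

$$T_\varepsilon y=y-\Pi_{\varepsilon Q}y,\qquad \rho_\varepsilon(y)=\|T_\varepsilon y\|=\operatorname{dist}(y,\varepsilon Q).$$

Both maps are 1-Lipschitz, and $\rho_\varepsilon$ is convex. The optimality conditions say that $s=\mathbf Kw$ equals $T_\varepsilon y$ if and only if

$$\|y-s\|_\infty\le\varepsilon,\qquad y_j-s(x_j)=\varepsilon\operatorname{sign}w_j\quad\text{whenever } w_j\ne0 . \tag{2}$$

**Lemma 2** *Let $s=T_\varepsilon y$.*

*(a) We have $\langle y,s\rangle=\|s\|^2+\varepsilon\|s\|_*\le\rho_{\varepsilon/2}(y)^2$.*

*(b) The function $s$ minimizes (1) for every $C\ge N\rho_{\varepsilon/2}(y)^2/\varepsilon$.*

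*(c) Let $b=C/N$. The ν-SVR with $\nu=1/N$ minimizes $b\|a-y\|_\infty+\frac12\|a\|^2$ over $a\in H$, and its solution is $\Pi_{bL}y$.*

**Proof** The identity in (a) follows from (2). Write $\rho=\rho_{\varepsilon/2}(y)$. Since $y\in\rho B+\frac\varepsilon2Q$,

$$\langle y,s\rangle\le\rho\|s\|+\tfrac\varepsilon2\|s\|_*=\rho\|s\|+\tfrac12\big(\langle y,s\rangle-\|s\|^2\big).$$

Hence $\langle y,s\rangle\le2\rho\|s\|-\|s\|^2\le\rho^2$.

In (b), part (a) gives $|w_j|\le C/N$. By (2), $-Nw_j/C$ is then a subgradient of $|\cdot|_\varepsilon$ at $s(x_j)-y_j$. This is the optimality condition for (1).

For (c), note that $\min_{\varepsilon\ge0}(\sum_j|r_j|_\varepsilon+\varepsilon)=\|r\|_\infty$. The minimizer $a$ is characterized by $a\in bL$ and $\langle a,y-a\rangle=b\|y-a\|_\infty$. The right-hand side equals $\max_{a'\in bL}\langle a',y-a\rangle$, so $a=\Pi_{bL}y$. ■

**Lemma 3** *Let $T$ be $T_\varepsilon$ or $\Pi_{bL}$. Then $H$ is a finite union of closed polyhedral cells, on each of which $T$ is affine with an orthogonal projection $P$ as its linear part. On the whole cell, $\operatorname{sv}(Ty)\le\operatorname{rank}P+1$. For $T=T_\varepsilon$ we have $\operatorname{sv}(Ty)=\operatorname{rank}P$ in the interior of the cell.*

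**Proof** The cells of the projection onto a polytope are the sums of a face and its normal cone. On a cell, the linear part is the orthogonal projection onto the direction of the face.

A face of $\varepsilon Q$ of codimension $k$ fixes $k$ coordinates. Its normal cone is generated by the corresponding $k$ kernel translates, with signs. The vector $T_\varepsilon y$ lies in this cone, and in its relative interior if $y$ is interior to the cell.

A proper $k$-dimensional face of $bL$ is a simplex whose $k+1$ vertices are multiples of kernel translates. For the face $bL$ itself, $P$ has rank $N$. ■

## 4. A Counting Inequality

By Lemma 3, the divergence of $T_\varepsilon$ counts support vectors. This is known from work on the degrees of freedom of SVR (Gunter and Zhu, 2007; Dinuzzo et al., 2007) and of the Lasso (Zou et al., 2007), and Bellec and Zhang (2021) bound the variance of such counts. There, Stein's formula is applied to the observation noise. We apply it to the target, in the geometry of the native space. We also need an exponential version. Its change of variables is in the spirit of the Gaussian Steiner formulas of McCoy and Tropp (2014).

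**Theorem 4** *Let $u>0$.*

*(a) Let $F:H\to H$ be 1-Lipschitz and piecewise affine, with $DF$ almost everywhere a product of two orthogonal projections. Put $m(x)=\dim\ker(I-DF(x))$. With probability at least $1-e^{-u}$,*

$$m(G)\log\tfrac32\le\tfrac12\langle G,F(G)\rangle+\tfrac18\|F(G)\|^2+u . \tag{3}$$

*(b) The number $S=\operatorname{sv}(T_\varepsilon G)$ satisfies*

$$\mathbb E\rho_\varepsilon(G)^2\le\mathbb ES\le\mathbb E\rho_{\varepsilon/2}(G)^2. \tag{4}$$

*Moreover, each of the following holds with probability at least $1-e^{-u}$:*

$$S\log\tfrac32\le\tfrac58\rho_{\varepsilon/2}(G)^2+u,\qquad S\log2\ge\tfrac38\rho_\varepsilon(G)^2-u . \tag{5}$$

**Proof** The maps $\Phi_\pm=\mathrm{id}\pm\frac12F$ are Lipschitz and injective. If $p$ is the standard Gaussian density on $H$, a change of variables gives $\int|\det D\Phi_\pm|\;p\circ\Phi_\pm\le1$. That is,

$$\mathbb E\Big[\,|\det D\Phi_\pm(G)|\exp\big(\mp\tfrac12\langle G,F(G)\rangle-\tfrac18\|F(G)\|^2\big)\Big]\le1 . \tag{6}$$

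A product $P_1P_2$ of orthogonal projections has the same eigenvalues as $P_2P_1P_2$, and these lie in $[0,1]$. Thus $\det D\Phi_+\ge(3/2)^m$, and Markov's inequality gives (3).

For $F=T_\varepsilon$, Lemma 3 shows that almost surely $m(G)=\operatorname{tr}DF(G)=S$ and $\det D\Phi_-(G)=2^{-S}$. By Lemma 2(a),

$$\rho_\varepsilon(G)^2=\|F(G)\|^2\le\langle G,F(G)\rangle\le\rho_{\varepsilon/2}(G)^2.$$

Now (G5) gives (4), and (3) gives the first bound in (5). The second follows from (6) for $\Phi_-$ and Markov's inequality. ■

## 5. ε-SVR with Gaussian Data and Arbitrary Kernels

The *average Kolmogorov widths* of the target are

$$\kappa_n=\inf_{\dim V\le n}\mathbb E\operatorname{dist}_\infty(G,V),$$

where $V$ ranges over all linear subspaces of $\mathbb R^N$. To compare them with $\rho_\varepsilon$, define for $t>0$

$$D_t=B\cap tL,\qquad M_t(y)=\sup_{a\in D_t}\langle y,a\rangle,\qquad W(t)=\mathbb EM_t(G).$$

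The function $M_t$ is 1-Lipschitz. The next lemma uses two arguments from convex geometry: covering a quotient, as in Litvak et al. (2006), and Gordon's theorem (G3).

**Lemma 5** *Let $t,\varepsilon>0$ and let $n\ge1$ be an integer.*

*(a) We have $M_t(y)\le\rho_\varepsilon(y)+\varepsilon t$. Conversely, $M_t(y)\le\varepsilon t$ implies $\rho_\varepsilon(y)\le\varepsilon t$.*

*(b) If $\dim V\le n$, there is a set $A\subset B$ with $|A|\le5^n$ such that for all $y$,*

$$M_t(y)\le2\max_{a\in A}\langle y,a\rangle+5t\operatorname{dist}_\infty(y,V).$$

*(c) We have $\min\{\sqrt{n/2},\,t\kappa_n\}\le W(t)\le4\sqrt n+5t\kappa_n$.*

**Proof** (a) The first claim follows from $y\in\rho_\varepsilon(y)B+\varepsilon Q$. For the second, $s=T_\varepsilon y$ belongs to $(\|s\|+\|s\|_*/t)D_t$. Hence

$$\|s\|^2+\varepsilon\|s\|_*=\langle y,s\rangle\le\varepsilon t\|s\|+\varepsilon\|s\|_* .$$

(b) By duality,

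$$\operatorname{dist}_\infty(y,V)=\sup\{\langle y,a\rangle:a\in L\cap V^\perp\}. \tag{7}$$

Let $\pi$ be the orthogonal projection onto $V$. The volume bound for coverings gives $A\subset D_t$ with $|A|\le5^n$ and $\pi D_t\subset\pi A+\frac12\pi D_t$. So every element of $D_t$ has the form $a+\frac12a'+e$ with $a\in A$, $a'\in D_t$ and $e\in V^\perp$. By symmetry and convexity, $e\in\frac52D_t$. Therefore

$$M_t(y)\le\max_{a\in A}\langle y,a\rangle+\tfrac12M_t(y)+\tfrac52t\operatorname{dist}_\infty(y,V).$$

(c) The upper bound follows from (b), (G2) and $2\sqrt{2\log5}<4$.

For the lower bound, suppose $W(t)<\sqrt{n/2}$, which is at most $n/\sqrt{n+1}$. By (G3) there is $V$ with $\dim V\le n$ such that $tL\cap V^\perp$ contains no unit vector. This convex set contains $0$, so it lies in $B$ and hence in $D_t$. By (7), $t\kappa_n\le\omega(tL\cap V^\perp)\le W(t)$. ■

**Theorem 6** *Let $K$ and $X$ be arbitrary, and let $S=\operatorname{sv}(T_\varepsilon G)$. Let $n\ge1$ be an integer and $u>0$.*

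*(a) If $\varepsilon\ge20\kappa_n$, then*

$$\mathbb ES\le144n,\qquad \mathbb P(S>200n+30u)\le2e^{-u}.$$

*(b) If $\varepsilon\le\kappa_n/2$, then*

$$\mathbb ES\ge n/8,\qquad \mathbb P(S<n/90)\le2e^{-n/256}.$$

*(c) Let $1\le m\le N$ be an integer. Suppose that, with probability at least $1/2$, there exists $a\in H$ with $\operatorname{sv}(a)\le m$ and $\|G-a\|_\infty\le\varepsilon/20$. Then*

$$\mathbb ES\le864\,m\log(eN/m).$$

**Proof** (a) By Lemma 5(c),

$$W(t)\le4\sqrt n+t\varepsilon/4\qquad\text{for all }t>0. \tag{8}$$

The rest of (a) uses only (8), and is valid for real $n\ge1$. Put $v=\sqrt{2u}$ and $t=4(4\sqrt n+v)/\varepsilon$. By (G1), with probability at least $1-e^{-u}$ we have $M_t(G)\le W(t)+v\le t\varepsilon/2$. On this event Lemma 5(a) gives

$$\rho_{\varepsilon/2}(G)^2\le(8\sqrt n+2v)^2\le128n+16u .$$

Integrating this tail bound and using (4) gives $\mathbb ES\le128n+16\le144n$. Combining it with (5) gives $S\le(80n+11u)/\log\frac32$ with probability at least $1-2e^{-u}$.

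(b) Take $t=\sqrt{n/2}/\kappa_n$. By Lemma 5(a) and (c),

$$\mathbb E\rho_\varepsilon(G)\ge W(t)-\varepsilon t\ge\sqrt{n/8}.$$

Thus (4) gives $\mathbb ES\ge n/8$. By (G1), $\rho_\varepsilon(G)^2\ge n/32$ with probability at least $1-e^{-n/64}$. Together with (5) for $u=n/256$, this yields $S\log2\ge n/128$ with the stated probability.

(c) Put $k=m\log(eN/m)\ge m$. At most $e^k$ subspaces are spanned by $m$ kernel translates. One of them, $V$, therefore satisfies

$$\mathbb P\big(\operatorname{dist}_\infty(G,V)\le\varepsilon/20\big)\ge e^{-k}/2.$$

For the set $A$ of Lemma 5(b),

$$\mathbb P\Big(\max_{a\in A}\langle G,a\rangle>3\sqrt k\Big)\le5^me^{-9k/2}\le e^{-k}/4 .$$

So $M_t(G)\le6\sqrt k+t\varepsilon/4$ with probability at least $e^{-k}/4>e^{-9k/2}$. By (G1), $W(t)\le9\sqrt k+t\varepsilon/4$. This implies (8) with $n=6k$. ■

**Corollary 7** *With $n(\varepsilon)=\min\{n\ge1:\kappa_n\le\varepsilon\}$,*

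$$\tfrac18\big(n(2\varepsilon)-1\big)\le\mathbb E\operatorname{sv}(T_\varepsilon G)\le144\,n(\varepsilon/20).$$

For example, let $K(x,x')=e^{-|x-x'|^2/2}$ on a bounded subset of $\mathbb R^d$. Its process is $e^{-|x|^2/2}\sum_\alpha\xi_\alpha x^\alpha/\sqrt{\alpha!}$, with independent standard normal $\xi_\alpha$. Truncation at a large degree $k$ has mean uniform error at most $e^{-ck\log k}$. For small $\varepsilon$ and every $X$, this gives

$$\mathbb E\operatorname{sv}(T_\varepsilon G)\lesssim\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^d .$$

The count stays finite even when every point of the domain is a data point.

**Corollary 8** *Let $\Omega$ be a compact metric space. Suppose that $K$ is continuous and that its Gaussian process $f$ has continuous paths. Define $n_\Omega$ like $n$, with the norm of $C(\Omega)$. Almost surely, the function of least native norm within uniform distance $\varepsilon$ of $f$ is a finite kernel expansion. Its expected length is at most $144\,n_\Omega(\varepsilon/20)<\infty$.*

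**Proof** The expansion of $f$ in an orthonormal basis of $\mathcal N_K(\Omega)$ converges uniformly, almost surely and in mean (Ledoux and Talagrand, 1991). So $n_\Omega$ is finite, and almost surely some element of $\mathcal N_K(\Omega)$ is within $\varepsilon/2$ of $f$.

Let $s_i$ be the hard-margin solutions on nested finite sets with dense union. By Lemma 2(a), $\|s_i\|_*$ is bounded. By Corollary 7 and Fatou's lemma, $k=\liminf\operatorname{sv}(s_i)$ has mean at most $144\,n_\Omega(\varepsilon/20)$. Along a subsequence with $k$ terms, the centres and coefficients converge, and hence $s_i$ converges in the native norm. The limit is within $\varepsilon$ of $f$ on $\Omega$. Its norm is minimal, because every competitor is feasible for each finite problem. ■

For Brownian motion, the analogous minimizer is the taut string, whose energy was studied by Lifshits and Setterqvist (2015).

## 6. ε-SVR with Gaussian Data of Given Smoothness

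Let $K$ have order $\tau$. We now let $f$ be a centred Gaussian field whose covariance kernel $\Sigma$ has order $\sigma=\beta+d/2$, for an arbitrary $\beta>0$. Its paths are Hölder smooth of every order below $\beta$.

We say that a centred Gaussian vector $Z\in\mathbb R^N$ has *smoothness $\alpha$* if

$$\operatorname{Var}(w^TZ)\lesssim\|\mu_w\|^2_{W_2^{-\alpha-d/2}(\mathbb R^d)}\quad\text{for all }w,\qquad\text{where }\mu_w=\sum_jw_j\delta_{x_j}.$$

It then has every smaller smoothness as well. The vector $f|_X$ has smoothness $\beta$, and $G$ has smoothness $\tau-d/2$.

The next estimate has no logarithmic loss. The device of treating the few large coefficients on each level separately is familiar from the theory of average widths (Maiorov, 1993).

**Lemma 9** *If $Z$ has smoothness $\alpha\in(0,\tau)$, then for $0<\eta\le1$,*

$$\big(\mathbb E\rho_\eta(Z)^4\big)^{1/4}\lesssim\eta^{1-\tau/\alpha}.$$

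**Proof** Take a sufficiently smooth, compactly supported wavelet basis $(\psi_{jk})_{j\ge0}$, normalized in the maximum norm, with the scaling functions on level $0$. For $r=\tau$ and $r=\alpha+d/2$ we have (Meyer, 1992)

$$\Big\|\sum c_{jk}\psi_{jk}\Big\|^2_{W_2^r(\mathbb R^d)}\asymp\sum2^{j(2r-d)}c_{jk}^2.$$

By duality, $\operatorname{Var}(w^TZ)\lesssim\sum2^{-2j\alpha}\mu_w(\psi_{jk})^2$. By (G4), we may therefore replace $Z$ by the restriction to $X$ of

$$Z'=c\sum2^{-j\alpha}\xi_{jk}\psi_{jk},$$

where the $\xi_{jk}$ are independent standard normal variables. We keep only the $O(2^{jd})$ wavelets of level $j$ whose support meets $\Omega$.

Fix $J\ge0$ and put $\ell_j=(j-J)_+$. Let $Z''$ be obtained by clipping each $\xi_{jk}$ to $[-\ell_j,\ell_j]$. The supports on each level have bounded overlap, so

$$\sup|Z''|\lesssim\sum_j2^{-j\alpha}\ell_j\lesssim2^{-J\alpha}.$$

Choose $J$ with $2^J\asymp\eta^{-1/\alpha}$ such that $\sup|Z''|\le\eta$. Then

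$$\rho_\eta(Z'|_X)^2\lesssim\|Z'-Z''\|^2_{W_2^\tau}\lesssim\sum_{j,k}2^{j(2\tau-2\alpha-d)}(|\xi_{jk}|-\ell_j)_+^2 .$$

We have $\mathbb E(|\xi|-\ell)_+^4\le3e^{-\ell^2/2}$. By Minkowski's inequality, the $L_2(\mathbb P)$ norm of the last sum is at most a constant times

$$\sum_j2^{2j(\tau-\alpha)}e^{-\ell_j^2/4}\lesssim2^{2J(\tau-\alpha)}.\qquad ■$$

**Theorem 10** *Let $0<\varepsilon\le1$ and $S=\operatorname{sv}(T_\varepsilon(f|_X))$.*

*(a) If $\beta<\min\{\tau,2\tau-d\}$, then $\mathbb ES\lesssim\varepsilon^{-d/\beta}$ for every $X$.*

*(b) If $\beta<2\tau-d$, then $\mathbb ES\le c_\varepsilon$ for every $X$.*

*(c) If $\beta\ge2\tau-d$ and $\gamma>(\beta+d-2\tau)/d$, then $\mathbb ES\le c_{\varepsilon,\gamma}N^\gamma$ for quasi-uniform $X$.*

*(d) For every $\beta>0$ and all sufficiently small $h$ and $\varepsilon$, we have $\mathbb ES\gtrsim\min\{h^{-d},\varepsilon^{-d/\beta}\}$.*

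**Proof** Write $y=f|_X$, $s=T_\varepsilon y$ and $\rho=\rho_{\varepsilon/2}(y)$. The covariance operator of $y$ on $H$ is $\Lambda=\mathbf\Sigma\mathbf K^{-1}$, where $\mathbf\Sigma$ is the Gram matrix of $\Sigma$. Let $P$ be a spectral projection of $\Lambda$, and put $Z=(I-P)\Lambda^{-1}y$.

Apply (G5) to $(I-P)T_\varepsilon$. Since $\operatorname{tr}(P\,DT_\varepsilon)\le\operatorname{rank}P$, we obtain

$$\mathbb ES\le\operatorname{rank}P+\mathbb E\langle Z,s\rangle . \tag{9}$$

By Lemma 2(a), for every $\eta>0$,

$$\langle Z,s\rangle\le\rho_\eta(Z)\|s\|+\eta\|s\|_*\le\rho_\eta(Z)\,\rho+\eta\rho^2/\varepsilon . \tag{10}$$

(a) Put $\delta=\varepsilon^{1/\beta}$ and $\alpha=2\tau-d-\beta>0$. Lemma 9 gives $\mathbb E\rho^2\lesssim\delta^{2\beta-2\tau}$. We shall find $P$ and $\eta$ with

$$\operatorname{rank}P\lesssim\delta^{-d},\qquad\eta\asymp\delta^\alpha,\qquad\mathbb E\rho_\eta(Z)^2\lesssim\delta^{2\alpha-2\tau}. \tag{11}$$

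Since $\alpha+\beta-2\tau=-d$, the bounds (9), (10) and the Cauchy–Schwarz inequality then give $\mathbb ES\lesssim\delta^{-d}$.

*Case $\sigma\ge\tau$.* Take $P=0$, so that $Z=\mathbf K\mathbf\Sigma^{-1}y$. The minimum norm property of interpolation with $\Sigma$ gives

$$\operatorname{Var}(w^TZ)=(\mathbf Kw)^T\mathbf\Sigma^{-1}\mathbf Kw\lesssim\|K*\mu_w\|^2_{W_2^\sigma(\mathbb R^d)}\lesssim\|\mu_w\|^2_{W_2^{\sigma-2\tau}(\mathbb R^d)}. \tag{12}$$

So $Z$ has smoothness $\alpha\le\tau-d/2$. Lemma 9 with $\eta=\delta^\alpha$ proves (11).

*Case $\sigma<\tau$.* Choose $Y\subset\Omega$ with $|Y|\lesssim\delta^{-d}$ whose fill distance is at most $\delta$ and small enough for Theorem 1. Suppose the kernel expansion $a\in H$ vanishes on $Y$. Then $\|a\|_{L_2(\Omega)}\lesssim\delta^\tau\|a\|$. Interpolation between $L_2(\Omega)$ and $W_2^\tau(\Omega)$ gives

$$\langle a,\Lambda^{-1}a\rangle=a^T\mathbf\Sigma^{-1}a\le c\|a\|^2_{W_2^\sigma(\Omega)}\le\theta^2\|a\|^2,\qquad\theta\asymp\delta^{\tau-\sigma}.$$

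These $a$ form a subspace of codimension at most $|Y|$. By the min-max principle, $\Lambda^{-1}$ has at most $|Y|$ eigenvalues above $\theta^2$. Let $P$ be the corresponding spectral projection.

The covariance operator of $Z$ is now $(I-P)\Lambda^{-1}\preceq\theta^2I$. Thus $Z/\theta$ has smoothness $\tau-d/2$. Take $\eta=\theta\delta^{\tau-d/2}\asymp\delta^\alpha$. Since $\rho_\eta(Z)=\theta\rho_{\eta/\theta}(Z/\theta)$, Lemma 9 gives

$$\mathbb E\rho_\eta(Z)^2\lesssim\theta^2\delta^{-d}\asymp\delta^{2\alpha-2\tau}.$$

This proves (11).

(b) By (a) we may assume $\beta\ge\tau$. Then $y$ has smoothness $\tau-d/2$, so $\mathbb E\rho^4\le c_\varepsilon$. Take $P=0$. By (12), $Z$ has smoothness $2\tau-d-\beta\in(0,\tau)$. Now use (9), (10) with $\eta=1$, and Lemma 9.

(c) Again $y$ has smoothness $\tau-d/2$, so $\mathbb E\rho^4\le c_\varepsilon$, and we take $P=0$. Fix $r\in(d/2,2\tau-d/2)$, so that $r<\sigma$ and $K\in W_2^r(\mathbb R^d)$. Let $q_X$ be the separation distance of $X$.

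Narcowich et al. (2006, Theorem 3.4) show that every $u\in W_2^r(\mathbb R^d)$ has an interpolant on $X$ with bandwidth $O(1/q_X)$ and $W_2^r$ norm $O(\|u\|_{W_2^r})$. Its $W_2^\sigma$ norm is therefore $O(q_X^{r-\sigma}\|u\|_{W_2^r})$.

Apply this to $u=K(x_j,\cdot)$. The identity in (12) gives $\operatorname{Var}Z_j\lesssim q_X^{2(r-\sigma)}$. Hence

$$\mathbb ES\le\varepsilon^{-1}\mathbb E\big[\|Z\|_\infty\rho^2\big]\le c_{\varepsilon,r}\,q_X^{r-\sigma}\sqrt{\log2N}.$$

As $r\uparrow2\tau-d/2$, the difference $\sigma-r$ decreases to $\beta+d-2\tau$. This proves (c).

(d) Let $\delta=\max\{h,(c_0\varepsilon)^{1/\beta}\}\le1$, with $c_0$ a large constant. A maximal $2\delta$-separated subset of $X$ has $\gtrsim\delta^{-d}$ points $z$, and the open balls of radius $\delta$ around them are disjoint. It suffices to show that each ball contains a support vector with probability at least $1/2$.

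Let $s'$ be the hard-margin solution for the data outside one such ball. If the ball contains no support vector, then $s=s'$ by (2), and so $|f(z)-s'(z)|\le\varepsilon$.

There is a bump function supported in the ball, equal to $1$ at $z$, with $W_2^\sigma$ norm $O(\delta^{-\beta})$. Given the data outside the ball, the conditional standard deviation of $f(z)$ is the power function of $\Sigma$ at $z$. Testing with the bump shows that it is $\gtrsim\delta^\beta\ge c_0\varepsilon$. Since $s'$ depends only on the outside data, the event above has probability at most $1/2$ for large $c_0$. ■

**Corollary 11** *If $\beta<\min\{\tau,2\tau-d\}$, the points are quasi-uniform, and $h$ and $\varepsilon$ are small, then*

$$\mathbb ES\asymp\min\{N,\varepsilon^{-d/\beta}\}.$$

The exponent depends only on the target, although the algorithm is not given $\beta$.

## 7. ε-SVR with Smooth Data

By Theorem 10, the expected fraction of support vectors among quasi-uniform points tends to zero whenever $\beta<2\tau$. We now show that this threshold is sharp.

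Let $\tau>d/2$ be an integer, put $\mathcal L=(1-\Delta)^\tau$, and let $K$ be the Matérn kernel with $\mathcal LK=\delta_0$. The argument is deterministic. It is a discrete relative of the energy method for higher order free boundary problems (Bernis, 1984).

**Theorem 12** *Let $f\in W_2^\tau(\Omega)$ be of class $C^{2\tau}$ near a point $x^*\in\Omega$ with $\mathcal Lf(x^*)\ne0$. There are $c,\varepsilon_0,h_0>0$, depending on $f$, such that*

$$\operatorname{sv}(T_\varepsilon(f|_X))\ge c\,h^{-d}$$

*for all $0<\varepsilon\le\varepsilon_0$ and all $X$ with $h\le h_0$.*

**Proof** After changing the sign of $f$ if necessary, there are $a,A>0$ and $r_0\le1$ with $2a\le\mathcal Lf\le A$ on a ball of radius $2r_0$ around $x^*$ that lies in $\Omega$. Assume $\varepsilon\le a$. Let $s=\sum w_jK(x_j,\cdot)$ be the solution, and put $v=s-f+\varepsilon$. On this ball,

$$\mathcal Lv=\mu_w-g,\qquad g=\mathcal Lf-\varepsilon\in[a,A].$$

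By (2),

$$v(x_j)\ge0,\qquad w_jv(x_j)\le0\qquad\text{for all }j. \tag{13}$$

Fix $x_0$ with $|x_0-x^*|<r_0$. Let $U_t$ be the Euclidean ball of radius $t$ around the origin. For $r\le r_0$ define $V_r(x)=r^{-2\tau}v(x_0+rx)$ on $U_1$. Then

$$(r^2-\Delta)^\tau V_r=(\mu_w-g)(x_0+r\,\cdot). \tag{14}$$

*Step 1: passing to a smaller ball.* We claim that for all sufficiently small $\eta\in(0,1/2]$, depending only on $\tau,d,a,A$,

$$r\ge\eta^{-8}h\ \text{ and }\ \|V_r\|_{W_2^\tau(U_1)}\le\eta\quad\Longrightarrow\quad\|V_{r/2}\|_{W_2^\tau(U_1)}\le\eta. \tag{15}$$

Write $V=V_r$. Each point of $U_{7/8}$ is within distance $h/r\le\eta^8$ of a rescaled data point in $U_1$, where $V\ge0$. Since $\tau-d/2\ge1/2$, the space $W_2^\tau(U_1)$ embeds in the Hölder space $C^{1/4}$. So the negative part of $V$ is $O(\eta^3)$ on $U_{7/8}$.

Let $\chi\ge0$ be a smooth cutoff supported in $U_t$, with $t\le7/8$. Test (14) with $\chi V$. By (13), the measure contributes a nonpositive term. Leibniz's rule and the inequality $gV\ge a|V|-2AV_-$ give

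$$\int\chi|\nabla^\tau V|^2+a\int\chi|V|\le c_\chi\Big(\|V\|_{W_2^\tau(U_t)}\|V\|_{W_2^{\tau-1}(U_t)}+\eta^3\Big). \tag{16}$$

First take $t=7/8$ and $\chi=1$ on $U_{3/4}$. This gives $\|V\|_{L_1(U_{3/4})}=O(\eta^2)$. By Ehrling's lemma, for every $\theta>0$,

$$\|V\|_{W_2^{\tau-1}(U_{3/4})}\le\theta\eta+c_\theta\eta^2 .$$

So this norm is $o(\eta)$ as $\eta\to0$, uniformly in $x_0$, $r$, $\varepsilon$ and $X$.

Now take $t=3/4$ and $\chi=1$ on $U_{1/2}$ in (16). We obtain $\|V\|_{W_2^\tau(U_{1/2})}=o(\eta)$. Since $V_{r/2}(x)=4^\tau V(x/2)$, the claim (15) follows.

*Step 2: starting the iteration.* We have $\|s\|\le\|f\|_{\mathcal N_K(\Omega)}$. By Theorem 1, $s\to f$ uniformly as $(\varepsilon,h)\to0$. Hence $s\to f$ weakly in $\mathcal N_K(\Omega)$, and the norm bound makes the convergence strong. Thus $v\to0$ in $W_2^\tau(\Omega)$.

For fixed $\eta$ and small $\varepsilon$ and $h$, the hypothesis of (15) therefore holds at $r=r_0$, for every $x_0$. Iteration gives a radius $r<\eta^{-8}h$ with $\|V_r\|_{W_2^\tau(U_1)}\le\eta$.

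*Step 3: finding a support vector.* Suppose the ball of this radius around $x_0$ contains no support vector. Then the measure in (14) vanishes. Testing with a fixed nonzero cutoff $\chi\ge0$ gives $a\int\chi\le c_\chi\eta$, which is false if $\eta$ was chosen small enough.

So every $x_0$ with $|x_0-x^*|<r_0$ is within distance $\eta^{-8}h$ of a support vector. Comparing volumes completes the proof. ■

By Lemma 2(b), the conclusion also holds for (1) whenever $C\ge N\|f\|^2_{\mathcal N_K(\Omega)}/\varepsilon$.

The theorem applies to every nonzero polynomial and to $\sin(x_1+\dots+x_d)$. It also applies to almost every path of the field in Section 6 when $\beta>2\tau$, since these paths are $C^{2\tau}$ and $\mathcal Lf(x^*)$ is a nondegenerate Gaussian variable. In all these cases, for fixed small $\varepsilon$, a fixed fraction of quasi-uniform points are support vectors.

## 8. ε- and ν-SVR with Perturbed Data

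We return to an arbitrary kernel and a deterministic target, and we allow deterministic errors in the data. In the spirit of smoothed analysis (Spielman and Teng, 2004), we add a small random vector before training. This vector is the rescaled residual of an SVR fit to a sample of $G$, so it can be computed by one further run of the algorithm.

Given $R,\varepsilon>0$, put $t=R/\varepsilon$ and choose any $k\ge\max\{1,W(t)^2\}$. Define

$$\eta=\frac{4\sqrt k}t,\qquad\lambda=\frac R{16\sqrt k},\qquad\zeta=\lambda(G-T_\eta G)=\lambda\Pi_{\eta Q}G. \tag{17}$$

Then $\|\zeta\|_\infty\le\lambda\eta=\varepsilon/4$.

**Theorem 13** *Let $\|f\|_{\mathcal N_K(\Omega)}\le R$, and let $y$ be a fixed vector with $\|y-f|_X\|_\infty\le\varepsilon/4$. Let $s$ solve either the ε-SVR or the ν-SVR with $\nu=1/N$, for the data $y+\zeta$ and $C=NR^2/\varepsilon$. Then always*

$$\|s\|\le\sqrt2R,\qquad\max_X|s-f|\le\tfrac32\varepsilon .$$

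*With probability at least $1-3e^{-k/2}$, we have $\operatorname{sv}(s)\le230k$.*

**Proof** The perturbed data $y'=y+\zeta$ are within $\varepsilon/2$ of $f|_X$, so $\rho_{\varepsilon/2}(y')\le R$. Put $b=C/N=Rt$.

For the ε-SVR, Lemma 2(a) and (b) give $s=T_\varepsilon y'$, $\|s\|\le R$ and $\|s\|_*\le b$.

For the ν-SVR, Lemma 2(c) gives $s=\Pi_{bL}y'$. Comparison with $f|_X$ shows that

$$b\|s-y'\|_\infty+\tfrac12\|s\|^2\le\tfrac12b\varepsilon+\tfrac12R^2=R^2 .$$

In both cases $\|s-y'\|_\infty\le\varepsilon$ and $s\in\sqrt2R\,D_t$. This proves the deterministic claims.

Let $T$ be $T_\varepsilon$ or $\Pi_{bL}$, as appropriate, and define

$$F(x)=\lambda^{-1}T\big(y+\lambda\Pi_{\eta Q}x\big).$$

This map is 1-Lipschitz, and $F(G)=s/\lambda\in16\sqrt{2k}\,D_t$.

Fix a cell of $T_\eta$ and a cell of $T$. The points $x$ of the first cell for which $y+\lambda\Pi_{\eta Q}x$ lies in the second form a polyhedron. Finitely many such polyhedra cover $H$, so almost surely $G$ is interior to one of them.

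There $DF=P_1P_2$, where $P_1$ and $P_2$ are the linear parts of $T$ and $\Pi_{\eta Q}$. By Lemma 3,

$$\operatorname{rank}P_1\ge\operatorname{sv}(s)-1,\qquad\operatorname{rank}P_2=N-\operatorname{sv}(T_\eta G).$$

The first bound is valid even if $y'$ lies on the boundary of its cell. Since $P_1P_2$ fixes the intersection of the two ranges,

$$\operatorname{sv}(s)\le m(G)+\operatorname{sv}(T_\eta G)+1, \tag{18}$$

with $m$ as in Theorem 4.

By (G1), $M_t(G)\le2\sqrt k=\eta t/2$ with probability at least $1-e^{-k/2}$. On this event, Lemma 5(a) and the inclusion for $F(G)$ give

$$\rho_{\eta/2}(G)^2\le4k,\qquad\langle G,F(G)\rangle\le32\sqrt2\,k,\qquad\|F(G)\|^2\le512k .$$

Apply (3) and (5) with $u=k/2$. Outside a further event of probability at most $2e^{-k/2}$, we obtain $m(G)\le216k$ and $\operatorname{sv}(T_\eta G)\le8k$. Inserting these bounds in (18) proves the theorem. ■

**Corollary 14** *Let $K$ have order $\tau$, let $n\ge1$, and put $\varepsilon=Rn^{-\tau/d}$. In Theorem 13 one can take $k\asymp n$. For every $X$ with sufficiently small fill distance and $1\le q\le\infty$,*

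$$\|f-s\|_{L_q(\Omega)}\lesssim R\Big(h^{\tau-d(1/2-1/q)_+}+n^{-\tau/d}\Big),$$

*and $\operatorname{sv}(s)\lesssim n$ with probability at least $1-3e^{-n/2}$.*

**Proof** Here $t=n^{\tau/d}$. Put $\alpha=\tau-d/2$ and $\eta'=t^{-\alpha/\tau}$. By Lemmas 5(a) and 9,

$$W(t)\le\mathbb E\rho_{\eta'}(G)+\eta't\lesssim t^{d/(2\tau)}=\sqrt n .$$

So we may take $k=cn$ with a constant $c\ge1$. The error bound is Theorem 1 applied to $f-s$. ■

For dense enough data, $O(n)$ support vectors thus give uniform error $O(n^{-\tau/d})$. For comparison, the estimate of Rieger and Zwicknagl (2009) for $n$ quasi-uniform points is $O(n^{-\tau/d+1/2})$. The order $n^{-\tau/d}$ itself is known from nonlinear kernel approximation (DeVore and Ron, 2010) and from greedy interpolation (Santin et al., 2023). What is new is that the convex SVR problems attain it.

For the Matérn kernels of Section 7, no choice of centres does better. Take $2n$ bumps $\varphi_i$ with disjoint supports of radius $\delta\asymp n^{-1/d}$ in $\Omega$, all dilated from one function. Then $f=\delta^\tau\sum_i\varphi_i$ has bounded native norm. Any $n$-term expansion $s$ satisfies $\mathcal Ls=0$ on the support of some $\varphi_i$. Hence

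$$\delta^{d-\tau}\asymp\int(f-s)\mathcal L\varphi_i\lesssim\delta^{d-2\tau}\|f-s\|_{L_\infty(\Omega)},$$

and so $\|f-s\|_{L_\infty(\Omega)}\gtrsim n^{-\tau/d}$.

## 9. Summary and Outlook

For targets drawn from the process of the kernel, the number of support vectors is determined by the average Kolmogorov widths, whatever the kernel and the points. For Matérn kernels of integer order and Gaussian targets, it changes from sublinear to linear in $N$ at smoothness $2\tau$. A perturbation smaller than the tube gives the optimal count for each fixed function in the Sobolev space.

Two questions about Theorem 10 remain open. We have not determined the dependence on $\varepsilon$ for $\tau\le\beta<2\tau-d$, and we have not shown that the exponent in part (c) is sharp. For $\tau=d=1$ that exponent is $\beta-1$. This agrees with the dimension of the contact set of the convex minorant of integrated fractional Brownian motion (Molchan, 2017).
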